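# Joint Pricing and Resource Allocation: Optimal Regret That Does Not Grow with the Number of Consumers

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller repeatedly stocks $m$ suppliers, posts one price, and serves the random demands of $n$ consumers through a transportation program. Xu, Wang, Wang and Jiang stated a regret bound of $\tilde O(\sqrt{Tmn}+mn)$ for this problem. We give an efficient algorithm with regret $O(\sqrt{T\log(2m)})$. The bound contains neither $n$ nor $\log T$, and it holds for arbitrarily correlated, heavy-tailed demand. A matching lower bound shows that the minimax regret is $\Theta(\min\{T,\sqrt{T\log(2m)}\})$ whenever $m\le 2^n$. The main tool is a stability inequality for functions with diminishing returns, which prevents the errors in the $n$ demand slopes from adding up.

## 1 Introduction

In *dynamic pricing* with a parametric demand curve, learning typically costs order $\sqrt T$ over $T$ periods (Broder and Rusmevichientong, 2012). When sales also require *resource allocation* across a network, one must ask how this cost scales with the network.

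Xu et al. (2025a) introduced a model with both decisions and stated the bound $\tilde O(\sqrt{Tmn}+mn)$ under a total inventory budget. A revised version (Xu et al., 2025b) uses a different algorithm and per-supplier capacities, and leaves the optimal dependence on $m$ and $n$ open. There are $n$ unknown slopes and $m$ inventory levels, so polynomial dependence might seem unavoidable. We show that, for a given total inventory, it can be avoided.

**Problem Setting.** In each period $t=1,\dots,T$:

1. The seller picks an inventory $I_t\in\mathcal I$, pays $\langle\gamma,I_t\rangle$, and posts a price $p_t\in[p_{\min},p_{\max}]$.
2. The seller observes the demand vector $D_t(p_t)$, where $D_t(p)=a-bp+\xi_t\in\mathbb R^n$.
3. The seller ships optimally and earns $R(I_t,p_t,D_t(p_t))$. Unused stock perishes.

Here
$$R(I,p,D)=\max_{X\ge0}\Big\{\sum_{i,j}(p-C_{ij})X_{ij}:\ \sum_jX_{ij}\le I_i,\ \ \sum_iX_{ij}\le D_j\Big\}.\tag{1}$$

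**Assumptions.**

1. The noise vectors $\xi_t$ are i.i.d. over time. Almost surely, $D_t(p)\ge0$ at every admissible price.
2. $\mathcal I$ is a nonempty compact convex subset of $\{I\ge0:\|I\|_1\le I_{\max}\}$. Also $0\le\gamma_i\le\gamma_{\max}$, $C_{ij}\ge0$ and $0\le p_{\min}<p_{\max}$.
3. The seller knows $T$, the costs and the action sets. The vectors $a,b$ and the noise law are unknown.

Nonnegative demand is what makes (1) feasible. It is implicit in Xu et al. (2025a) and explicit in Xu et al. (2025b). We need no other restriction on $a$, $b$ or the noise.

**Goals and Metrics.** Define the expected profit, the value of a price, and the regret by
$$\Pi(I,p)=\mathbb E R(I,p,D_1(p))-\langle\gamma,I\rangle,\qquad V(p)=\max_{I\in\mathcal I}\Pi(I,p),$$
$$\mathrm{Reg}=\sum_{t=1}^T\big(\max_pV(p)-\Pi(I_t,p_t)\big).$$
The functions $R,\Pi,V$ are the negatives of $g,Q,W$ in Xu et al. (2025a), so the regret is the same.

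### 1.1 Summary of Results

The table takes prices and unit inventory costs to be bounded by constants.

| Model | Earlier upper bound | Earlier lower bound | This paper |
|---|---|---|---|
| Unit total inventory (Xu et al., 2025a) | $\tilde O(\sqrt{Tmn}+mn)$ | $\Omega(\sqrt T)$ | $O(\sqrt{T\log(2m)})$ |
| Unit capacities, bounded demands (Xu et al., 2025b) | $\tilde O((m^{3/2}+n)\sqrt T)$ | $\Omega(\min\{m,n\}\sqrt T)$ | $O(\min\{m,n\}\sqrt{T\log(2m)})$ |

1. **An optimal algorithm.** Our bound in the first row is tight up to an absolute constant when $m\le2^n$ and $T\ge\log(2m)$.
2. **The open dimension dependence.** The second row answers the question of Xu et al. (2025b) for box constraints, up to a factor $\sqrt{\log(2m)}$.

## 2 Algorithm

Choose units so that $I_{\max}=\max\{p_{\max},\gamma_{\max}\}=1$. We keep these units everywhere except in the statements of Theorem 3.1 and Corollary 3.3. Below, $c_0$ is the absolute constant of Corollary D.4.

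> **Algorithm 1: Endpoint Elimination**
>
> **Input:** horizon $T$ and $\epsilon\in(0,1)$.
>
> Set $G=\lceil\sqrt T\rceil+2$ and $S_1=\{p_{\min}+k(p_{\max}-p_{\min})/G:\ k=1,\dots,G-1\}$.
>
> **For** epochs $\tau=1,2,\dots$, stopping after $T$ periods:
>
> 1. Let $N_\tau=2^\tau$. Post $\min S_\tau$ for a block of $2N_\tau$ periods, then $\max S_\tau$ for another such block. Choose inventories by rule (5), restarted in each block.
> 2. Set
> $$\delta_\tau=\frac{\epsilon N_\tau}{4T},\qquad d_\tau=\Big\lceil4\sqrt{N_\tau\log(2m/\delta_\tau)}+4\log(28GN_\tau)\Big\rceil,\qquad\alpha_\tau=\frac{d_\tau}{N_\tau}.$$
> 3. If $|S_\tau|=1$ or $\alpha_\tau>1/16$, set $S_{\tau+1}=S_\tau$. Otherwise compute $\hat V$ on $S_\tau$ by Algorithm 2 and set
> $$S_{\tau+1}=\{p\in S_\tau:\ \hat V(p)\ge\max_{S_\tau}\hat V-2c_0\alpha_\tau\}.$$

### 2.1 Overview: Two Prices Evaluate an Interval

Demand distributions at different prices are translates of one another. Samples at the two extreme surviving prices can therefore be shifted to any price between them. Both extremes passed the previous elimination, so posting them is cheap.

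We estimate each consumer's shift from the lower tails of the two samples. The error is then typically small compared with that consumer's own demand. Because consumers are substitutes in (1), all $n$ such errors together have the same order of effect as a single one.

The shifted samples are used only to estimate the *value* of a price. Inventories are learned by a separate online rule. Appendix C specifies both components.

## 3 Regret Analysis

Let $Q_{\max}=\max\{p_{\max},\gamma_{\max}\}I_{\max}$. The letter $c$ denotes an absolute constant that may change between occurrences.

**Theorem 3.1 (Regret).** *For all $m,n,T\ge1$ and $\epsilon\in(0,1)$, Algorithm 1 satisfies*
$$\mathrm{Reg}\le c\,Q_{\max}\sqrt{T\log(2m/\epsilon)}$$
*with probability at least $1-\epsilon$. The same bound holds for $\mathbb E\,\mathrm{Reg}$.*

**Theorem 3.2 (Lower bound).** *Let $\mathcal I=\{I\ge0:\|I\|_1\le1\}$ and let prices range over $[0,1]$. For all $m,n,T\ge1$ and every policy, some instance with all costs and demands in $[0,1]$ has*
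$$\mathbb E\,\mathrm{Reg}\ge\tfrac1{40}\min\Big\{T,\ \sqrt{T\min\{n,\log(2m)\}}\Big\}.$$

Take $\epsilon=1/2$ and note that $\mathrm{Reg}\le2T$ always. For $m\le2^n$, the two theorems then give the minimax rate $\Theta(\min\{T,\sqrt{T\log(2m)}\})$.

**Corollary 3.3 (Per-supplier capacities).** *Let $\mathcal I=\prod_i[0,\bar I_i]$, and suppose $D_t(p)\le\bar D$ for a known vector $\bar D$. Then the guarantee of Theorem 3.1 is attainable with $I_{\max}=\min\{\|\bar I\|_1,\|\bar D\|_1\}$.*

*Proof sketch of Theorem 3.1.* An epoch of length $4N$ has three sources of error.

1. **Shifts.** Using estimated shifts changes every profit by $O(\alpha_\tau)$.
2. **Sampling.** Using $N$ scenarios changes every optimal value by $O(\alpha_\tau)$, simultaneously over prices.
3. **Inventories.** Learning the inventory costs $O(\sqrt{N\log(2m)})$.

Prices that survive epoch $\tau$ are thus $O(\alpha_\tau)$-optimal, and $\sum_\tau N_\tau\alpha_\tau=O(\sqrt{T\log(2m/\epsilon)})$. Appendices D and F contain the full proofs. ∎

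## A Related Works

**Pricing with Inventory.** Chen et al. (2019) and Han et al. (2026), among others, learn a price together with a single stock level. The closest works are Xu et al. (2025a,b). From the second we take two ideas: translating observed demands to other prices, and solving one sample-average program per grid price. That paper estimates slopes by ridge regression and sums their errors, which costs a factor $n$. Its covering of the inventory set costs a factor $\sqrt m$ in the sampling term.

**Resource Allocation.** Shapley (1958) showed that agents on the same side of an assignment problem are substitutes, and that agents on opposite sides are complements. Lemma B.1(b) is a version of this fact, proved by a lattice argument in the manner of Topkis (1978). For inventory placement without pricing, Epstein and Ma (2024) bound the error from $N$ samples by $O(I_{\max}\sqrt{m\log m/N})$.

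**Sample-Average Approximation.** Empirical optimizers of convex programs can overfit in high dimension (Feldman, 2016). Guigues et al. (2016) observed that the empirical optimal *value* remains accurate, by linearizing at the true optimum. Carmon et al. (2023) treat such a linearization and its nonnegative remainder separately. Lemma D.3 uses both ideas and makes the estimate uniform in the price.

**Elimination and Location Estimation.** Elimination with horizon-dependent confidence levels follows Auer and Ortner (2010). Sampling the endpoints is the one-dimensional case of elimination with an optimal design (Lattimore and Szepesvári, 2020). Adaptive use of order statistics is an established approach to location estimation; see Wang and Gao (2026) for a recent example.

## B Problem Setup

Inequalities, absolute values, $\vee$ and $\wedge$ act coordinatewise on vectors. We write $\mathbf 1$ for the all-ones vector and $\mathbf 1_A$ for an indicator.

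### B.1 Offline Problem Setting

For $I,D\ge0$ and $p\in[0,1]$, linear programming duality gives
$$R(I,p,D)=\min\big\{\langle\lambda,I\rangle+\langle\eta,D\rangle:\ \lambda\in[0,1]^m,\ \eta\in[0,1]^n,\ \lambda_i+\eta_j\ge p-C_{ij}\big\}.\tag{2}$$
Capping the dual variables at $1$ is harmless because $p-C_{ij}\le1$.

**Lemma B.1.**

*(a) We have $0\le R\le\|I\|_1$. The function $R$ is nondecreasing in each argument, concave and $1$-Lipschitz in $(I,D)$ for the $\ell_1$ norm, and $\|I\|_1$-Lipschitz in $p$. Also $R(I,p,sD)\ge sR(I,p,D)$ for $s\in[0,1]$.*

*(b) If $I\le I'$, $p\le p'$, $D\ge D'\ge0$ and $v\ge0$, then*
$$R(I,p,D+v)-R(I,p,D)\le R(I',p',D'+v)-R(I',p',D').$$

Say that $f$ has *diminishing returns* if $f(y+v)-f(y)$ is nonincreasing in $y\ge0$ for every $v\ge0$. By (b), $R(I,p,\cdot)$ has this property. The next lemma is the reason $n$ disappears from the regret.

**Lemma B.2 (Stability).** *Let $f:\mathbb R^n_+\to[0,\bar f]$ be continuous and nondecreasing, with diminishing returns. Let $Y\ge0$ be a random vector and $\sigma\ge0$ a fixed vector such that*
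$$\Pr(Y_j<r\sigma_j)\le r\beta\qquad\text{for all }j\text{ and all integers }r\ge1.$$
*Then $\mathbb E[f(Y+\sigma)-f(Y)]\le16\beta\bar f$, whatever the dependence among the $Y_j$.*

The proofs are in Appendices F.1 and F.2.

### B.2 Online Problem Setting

Nonnegative demand lets us discretize prices without a bound on $b$. The following lemma is proved in Appendix F.3.

**Lemma B.3.**

*(a) $\max_pV(p)-\max_{p\in S_1}V(p)\le3/G$.*

*(b) For $q,q'\in S_1$, put $Y=D_t(q)$ and $\theta=b(q-q')$. Then $D_t(q')=Y+\theta$ and $-Y\le\theta\le GY$.*

## C Algorithm Details

### C.1 Estimating the Value of a Price

Fix an epoch and drop its index.

> **Algorithm 2: Value Estimate at $p\in S_\tau$**
>
> Let $q$ be an endpoint of $S_\tau$ nearest to $p$, and let $q'$ be the other endpoint. Write $p=p_x:=q+x(q'-q)$ with $x\in[0,1/2]$.
>
> 1. For each consumer $j$, sort its first $N$ demands at $q$ as $U_{(1)}\le\dots\le U_{(N)}$. Sort its first $N$ demands at $q'$ as $U'_{(1)}\le\dots\le U'_{(N)}$. Set
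> $$\hat k\in\operatorname*{argmin}_{d\le k\le N/16}\frac{U_{(4k)}}k,\qquad\hat\theta_j=\frac1{\hat k}\sum_{i\le\hat k}\big(U'_{(i)}-U_{(i)}\big).\tag{3}$$
> 2. For $y\ge0$, define the clipped shift $\tilde\theta(y)=(\hat\theta\vee(-y))\wedge Gy$.
> 3. With $Y_1,\dots,Y_N$ the last $N$ demand vectors at $q$, return
> $$\hat V(p_x)=\max_{I\in\mathcal I}\Big\{\frac1N\sum_{s=1}^NR\big(I,p_x,Y_s+x\tilde\theta(Y_s)\big)-\langle\gamma,I\rangle\Big\}.\tag{4}$$

### C.2 Learning the Inventory

Let $\mathrm{Ent}(I)$ be the Shannon entropy of $(I_1,\dots,I_m,1-\|I\|_1)$. Let $\lambda_s$ be the $\lambda$-part of an optimal solution of (2) in period $s$. In a block of planned length $2N$, play
$$I_t=\operatorname*{argmax}_{I\in\mathcal I}\Big\{\sum_s\langle\lambda_s-\gamma,I\rangle+\sqrt{2N/\log(m+1)}\ \mathrm{Ent}(I)\Big\},\tag{5}$$
where $s$ runs over the earlier periods of the block. On the full budget set, this is the exponentiated-gradient rule.

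Each period requires one transportation program and one step of (5). In addition, (4) is solved $O(\sqrt T\log T)$ times in total. It is a linear program of polynomial size when $\mathcal I$ is given by linear inequalities.

## D Regret Analysis Details

### D.1 Accuracy of the Value Estimates

Consider an epoch in which Algorithm 2 is called. Condition on earlier epochs and fix the ordered pair of endpoints $(q,q')$. The epoch's demands are then independent over time and unaffected by inventories.

Put $M=2m/\delta$ and $\Lambda=\log M$. Since $4N\le T$, we have $M\ge32m$. We also have $\alpha\le1/16$. Call the data used in (3) the *first samples*. Let $Y$ be an independent demand vector at price $q$, and let $\theta=b(q-q')$.

**Lemma D.1 (Shift error).** *For each $j$ there are a constant $\sigma_j\ge0$, a random variable $\zeta_j\ge0$ and an event $B_j$, the last two determined by the first samples, such that:*

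1. *$\Pr(Y_j<r\sigma_j)\le16r\alpha$ for all integers $r\ge1$.*
2. *Outside $B_j$, $|\hat\theta_j-\theta_j|\le\sigma_j+\zeta_j$.*
3. *$\mathbb E\zeta_j\le\sigma_j/M$ and $\Pr(B_j)\le\alpha/(2GM)$.*

When $n$ is large, many of the events $B_j$ may occur. The next lemma tolerates this and takes no union bound over consumers. Let $\tilde V(p_x)$ be (4) with the sample average replaced by the expectation over $Y$.

**Lemma D.2 (Effect of the shifts).** *With probability at least $1-\delta/2$,*
$$\sup_{x\in[0,1/2]}|\tilde V(p_x)-V(p_x)|\le513\alpha.$$

**Lemma D.3 (Effect of sampling).** *Given the first samples, with probability at least $1-3\delta$,*
$$\sup_{x\in[0,1/2]}|\hat V(p_x)-\tilde V(p_x)|\le c\sqrt{\Lambda/N}.$$

These three lemmas are proved in Appendices F.4–F.6. Apply the last two to both orderings of the endpoints, and use $\sqrt{\Lambda/N}\le\alpha$. This gives the following.

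**Corollary D.4.** *There is an absolute constant $c_0\ge513$ such that, with conditional probability at least $1-7\delta_\tau$, we have $|\hat V-V|\le c_0\alpha_\tau$ throughout $S_\tau$.*

### D.2 Total Regret

The inventory rule has the following guarantee, proved in Appendix F.7.

**Lemma D.5 (Inventory regret).** *The sum $\sum_t(V(p_t)-\Pi(I_t,p_t))$ is at most $c\sqrt{T\log(2m/\epsilon)}$, both in expectation and with probability at least $1-\epsilon/2$.*

*Proof of Theorem 3.1.* Let $p^\circ$ maximize $V$ on $S_1$, and call $V(p^\circ)-V(p)$ the *gap* of $p$. Gaps are at most $1$, because $0\le R\le1$ on $\mathcal I$. By Lemma B.3(a),
$$\mathrm{Reg}\le3\sqrt T+\sum_t\big(V(p^\circ)-V(p_t)\big)+\sum_t\big(V(p_t)-\Pi(I_t,p_t)\big).$$
Lemma D.5 handles the last sum, so it remains to bound the sum of gaps.

Let $\tau^*$ be the number of completed epochs. It is deterministic, and $\sum_{\tau\le\tau^*}4N_\tau\le T$. Call a completed epoch *accurate* if it computes no estimates or if the conclusion of Corollary D.4 holds. All completed epochs are accurate with probability at least $1-\sum_{\tau\le\tau^*}7\delta_\tau\ge1-\epsilon/2$.

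Set $g_0=1$ and $g_\tau=4c_0\alpha_\tau$. We claim that if epochs $1,\dots,\tau$ are accurate, then $p^\circ\in S_{\tau+1}$ and every gap in $S_{\tau+1}$ is at most $g_\tau$. By induction $p^\circ\in S_\tau$, and there are three cases.

- If $|S_\tau|=1$, the only gap is zero.
- If $\alpha_\tau>1/16$, nothing is removed and $g_\tau>1$.
- Otherwise $\hat V(p^\circ)\ge\max_{S_\tau}\hat V-2c_0\alpha_\tau$, so $p^\circ$ survives. Every survivor $p$ has $V(p)\ge\hat V(p^\circ)-3c_0\alpha_\tau\ge V(p^\circ)-g_\tau$.

When all completed epochs are accurate, the sum of gaps is therefore at most
$$\Sigma:=\sum_{\tau\le\tau^*+1}4N_\tau g_{\tau-1}=8+32c_0\sum_{\tau\le\tau^*}d_\tau.$$
Since $\log z\le\sqrt z$,
$$d_\tau\le1+4\sqrt{N_\tau\log(2m/\epsilon)}+4(4TN_\tau)^{1/4}+4\log(28GT).$$
The two middle terms form geometric series. The others sum to $O(\log^2(2T))=O(\sqrt T)$. Hence $\Sigma\le c\sqrt{T\log(2m/\epsilon)}$, which proves the high-probability bound.

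For the expectation, suppose $\tau$ is the first inaccurate epoch. This has probability at most $7\delta_\tau\le2N_\tau/T$. All later prices lie in $S_\tau$, so the sum of gaps is at most $\Sigma+Tg_{\tau-1}$. Its expectation is therefore at most $\Sigma+\sum_{\tau\le\tau^*}2N_\tau g_{\tau-1}\le2\Sigma$. Restoring units multiplies both bounds by $Q_{\max}$. ∎

Theorem 3.2 and Corollary 3.3 are proved in Appendices F.8 and F.9.

## E More Discussions

**Convexity in the price.** Lemma B.4 of Xu et al. (2025a) asserts that $-V$ is convex between consecutive values of $C_{ij}$. This can fail. Take $m=n=1$, $C_{11}=0$, $\gamma=1/2$, $I,p\in[0,1]$ and $D(p)=2-p$. Then $-V(p)=-(p-1/2)_+$, which is not convex on $[0,1]$. Our table quotes their bound as stated, and our proof uses no convexity of $\pm V$.

**Remaining gaps.** Our bounds do not match when $\log m$ is much larger than $n$. A factor $\sqrt{\log(2m)}$ remains for box constraints. The absolute constants are large and have not been optimized.

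**Scope.** We require a convex inventory set, whereas the statistical bound of Xu et al. (2025b) allows any compact one. As in both earlier papers, demand is linear in the price and observed without censoring.

## F Proof Details

### F.1 Proof of Lemma B.1

The bounds, monotonicity and Lipschitz continuity in $p$ follow from (1), since at most $\|I\|_1$ units are shipped. Concavity and Lipschitz continuity in $(I,D)$ follow from (2). Concavity and $R\ge0$ give the scaling inequality.

For (b), let $(\lambda,\eta)$ solve (2) at $(I,p,D)$, and let $(\lambda',\eta')$ solve it at $(I',p',D'+v)$. Put $\Delta=(p'-p)\mathbf 1$, $y=(\lambda'-\Delta-\lambda)_+$ and $z=(\eta-\eta')_+$. The pair
$$(\lambda+y,\ \eta-z)=(\lambda\vee(\lambda'-\Delta),\ \eta\wedge\eta')$$
is feasible at price $p$, as one checks according to which term attains $\eta_j\wedge\eta'_j$. Likewise,
$$(\lambda'-y,\ \eta'+z)=((\lambda+\Delta)\wedge\lambda',\ \eta\vee\eta')$$
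is feasible at price $p'$. Use these pairs at $(I,p,D+v)$ and $(I',p',D')$ respectively:
$$\begin{aligned}&R(I,p,D+v)+R(I',p',D')-R(I,p,D)-R(I',p',D'+v)\\&\qquad\le\langle y,I-I'\rangle+\langle z,D'-D\rangle+\langle\eta\wedge\eta'-\eta',v\rangle\le0.\qquad∎\end{aligned}$$

### F.2 Proof of Lemma B.2

**Reduction to integers.** Lowering $Y$ can only increase $f(Y+\sigma)-f(Y)$. We may therefore set to zero, and discard, the coordinates with $\sigma_j=0$. Put $K_j=\lfloor Y_j/\sigma_j\rfloor$ and $F(k)=f((k_j\sigma_j)_j)$. Then $\Pr(K_j<r)\le r\beta$, and it suffices to bound $\mathbb E[F(K+\mathbf 1)-F(K)]$.

**Deterministic weights.** We use a greedy chain, as in Edmonds (1970). Start from $z=0$ and raise the coordinates by one in cyclic order. Let $w_{j,r}\ge0$ be the increase of $F$ when $z_j$ moves from $r-1$ to $r$. Then $\sum_{j,r}w_{j,r}\le\bar f$. For any integer $L$ and integer vector $0\le y\le L\mathbf 1$,
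$$F(L\mathbf 1)-F(y)\le\sum_j\sum_{r\le L}w_{j,r}\,\mathbf 1_{\{y_j<r\}}.\tag{6}$$
To see this, follow $y\vee z$ as $z$ runs from $0$ to $L\mathbf 1$. Step $(j,r)$ moves this point only if $y_j<r$. In that case $F$ gains at most $w_{j,r}$, by diminishing returns.

**Dyadic decomposition.** For $h=1,2,4,\dots$, let $A_h=\{j:2h-2\le K_j<4h-2\}$. These sets partition the coordinates, so diminishing returns gives
$$F(K+\mathbf 1)-F(K)\le\sum_h\big[F(K+\mathbf 1_{A_h})-F(K)\big].$$
Fix $h$. Set $y_j=h-1$ on $A_h$ and $y_j=\min\{K_j,2h-1\}$ elsewhere. Then $y+i\mathbf 1_{A_h}\le K$ for $0\le i<h$, and $y+h\mathbf 1_{A_h}\le(2h-1)\mathbf 1$. Hence
$$h\big[F(K+\mathbf 1_{A_h})-F(K)\big]\le F(y+h\mathbf 1_{A_h})-F(y)\le F((2h-1)\mathbf 1)-F(y).$$

For $r\le2h-1$, the event $y_j<r$ implies $K_j<4r$. Indeed, on $A_h$ it forces $r\ge h$, and off $A_h$ it forces $K_j<r$. Taking expectations in (6) and summing over $h$,
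$$\mathbb E[F(K+\mathbf 1)-F(K)]\le\sum_{j,r}4r\beta\,w_{j,r}\sum_{h>r/2}\frac1h\le16\beta\bar f,$$
because the inner sum, over powers of two, is at most $4/r$. ∎

### F.3 Proof of Lemma B.3

(a) Let $(I^*,p^*)$ be optimal, and let $\bar p$ be an end of the price range farthest from $p^*$. Since $G\ge3$, some $p\in S_1$ lies between $p^*$ and $\bar p$, within one grid step of $p^*$. Thus $p=(1-s)p^*+s\bar p$ with $s\le2/G$. As $D_t(\bar p)\ge0$, we get $D_t(p)\ge(1-s)D_t(p^*)$. Lemma B.1(a) yields $\Pi(I^*,p)\ge\Pi(I^*,p^*)-2/G-1/G$.

(b) We have $Y+\theta=D_t(q')\ge0$. Both prices $q\pm(p_{\max}-p_{\min})/G$ are admissible, so $Y\ge|b|(p_{\max}-p_{\min})/G\ge|\theta|/G$. ∎

### F.4 Proof of Lemma D.1

Fix $j$. Throughout, $k$ ranges over the integers in $[d,N/16]$. Let $\chi(s)=\inf\{y:\Pr(Y_j\le y)\ge s\}$, and define
$$\omega=\min_k\frac{N\chi(8k/N)}k,\qquad\sigma_j=\alpha\omega.$$
If $rd\le N/16$, taking $k=rd$ gives $r\sigma_j\le\chi(8r\alpha)$, so $\Pr(Y_j<r\sigma_j)\le8r\alpha$. Otherwise $16r\alpha>1$. This proves statement 1.

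Put $U^\circ_{(i)}=U'_{(i)}-\theta_j$. These are the order statistics of $N$ independent copies of $Y_j$. Let $B_j$ be the event that, for some $k$, one of the inequalities
$$U^\circ_{(k)}\le\chi(2k/N)\le U_{(4k)}\le\chi(8k/N)\tag{7}$$
fails. The three failures require, respectively:

- a binomial variable of mean at least $2k$ to be below $k$;
- a binomial variable of mean at most $2k$ to reach $4k$;
- a binomial variable of mean at least $8k$ to be below $4k$.

Chernoff's inequality bounds their probabilities by $e^{-k/4}$, $e^{-2k/3}$ and $e^{-k}$. Thus $\Pr(B_j)\le3\sum_{k\ge d}e^{-k/4}\le14e^{-d/4}$. The condition $d\le N/16$ forces $\Lambda\le N$, so $d/4\ge\Lambda+\log(28GN)$. Consequently
$$\Pr(B_j)\le\frac1{2GNM}\le\frac{\alpha}{2GM}.$$

Let $\hat F,\hat F^\circ$ be the empirical distribution functions of $U,U^\circ$, and let $\kappa=\|\hat F-\hat F^\circ\|_\infty$. We have
$$\frac1k\sum_{i\le k}U_{(i)}=\frac Nk\int_0^\infty\Big(\frac kN-\hat F(y)\Big)_+dy,$$
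and likewise for $U^\circ$. The two integrands differ by at most $\kappa$. Outside $B_j$, both vanish for $y\ge U_{(4k)}$. By (3) and (7), on that event,
$$|\hat\theta_j-\theta_j|\le\kappa N\,U_{(4\hat k)}/\hat k\le\kappa\omega.$$
So statement 2 holds with $\zeta_j=\omega(\kappa-\alpha)_+$.

An empirical distribution function deviates from the true one by more than $s$ in supremum norm with probability at most $2e^{-2Ns^2}$ (Massart, 1990). Hence $\Pr(\kappa>s)\le4e^{-Ns^2/2}$. Since $N\alpha^2\ge16\Lambda\ge16$,
$$\mathbb E(\kappa-\alpha)_+\le\frac4{N\alpha}e^{-N\alpha^2/2}\le\frac\alpha M.$$
This completes statement 3. ∎

### F.5 Proof of Lemma D.2

Let $e=|\tilde\theta(Y)-\theta|$. By Lemma B.3(b), $\theta$ lies in the clipping range, so $e\le|\hat\theta-\theta|$ and $e\le2GY$. Lemma D.1 then gives
$$e\le\sigma+w,\qquad w_j:=\zeta_j+2GY_j\mathbf 1_{B_j},\qquad\mathbb E[w\mid Y]\le\frac vM,\quad v:=\sigma+\alpha Y.$$

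Put $f_I(y)=R(I,1,y/2)$. For $x\le1/2$, both $Y+x\theta$ and $Y+x\tilde\theta(Y)$ are at least $Y/2$. If $z$ is their minimum, both lie between $z$ and $z+e/2$. For every $I\in\mathcal I$, two applications of Lemma B.1(b) give
$$\begin{aligned}\big|R(I,p_x,Y+x\tilde\theta(Y))-R(I,p_x,Y+x\theta)\big|&\le f_I(Y+e)-f_I(Y)\\&\le\big[f_I(Y+\sigma)-f_I(Y)\big]+\Xi,\end{aligned}\tag{8}$$
where $\Xi=f_{\mathbf 1}(Y+\sigma+w)-f_{\mathbf 1}(Y+\sigma)\ge0$. The second application uses $I\le\mathbf 1$.

By Lemma B.2 with $\beta=16\alpha$, the bracket in (8) has mean at most $256\alpha$ for every $I\in\mathcal I$. It does not involve the first samples.

The variable $\Xi$ depends on neither $I$ nor $x$. The function $f_{\mathbf 1}$ is concave and nondecreasing, with values in $[0,m]$. Apply Jensen's inequality, then concavity along the direction $v$, then the scaling inequality:
$$\begin{aligned}\mathbb E[\Xi\mid Y]&\le f_{\mathbf 1}(Y+\sigma+v/M)-f_{\mathbf 1}(Y+\sigma)\\&\le\frac{f_{\mathbf 1}(Y+\sigma)-f_{\mathbf 1}((1-\alpha)Y)}M\\&\le\frac{f_{\mathbf 1}(Y+\sigma)-f_{\mathbf 1}(Y)+\alpha m}M.\end{aligned}$$
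Lemma B.2 now gives $\mathbb E\,\Xi\le257\alpha m/M=257\alpha\delta/2$. By Markov's inequality, the mean of $\Xi$ given the first samples is at most $257\alpha$ with probability at least $1-\delta/2$.

Average (8) over $Y$. On that event, the objectives defining $\tilde V(p_x)$ and $V(p_x)$ differ by at most $513\alpha$ for all $I$ and $x$. So do their maxima. ∎

### F.6 Proof of Lemma D.3

Condition on the first samples. Write $P$ for expectation over $Y$ and $P_N$ for the average over $Y_1,\dots,Y_N$. We use two standard facts.

**Fact 1** (Shapiro et al., 2009, Theorem 7.47). Let $\phi$ be a random finite concave function on $\mathbb R^m$, integrable at every point. Every supergradient of $P\phi$ at a point is the mean of a measurable choice of supergradients of $\phi$ at that point.

**Fact 2** (van der Vaart and Wellner, 1996, Lemma 3.4.2). Suppose $|f|\le2$ and $Pf^2<\rho^2$ for all $f$ in a class. Let $\mathcal N(\varepsilon)$ be its $L_2(P)$ bracketing number, and let $J=\int_0^\rho\sqrt{1+\log\mathcal N(\varepsilon)}\,d\varepsilon$. Then
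$$\mathbb E\sup_f\sqrt N\,|(P_N-P)f|\le c\Big(J+\frac{J^2}{\rho^2\sqrt N}\Big).$$

Put $Y'=Y+\tilde\theta(Y)\ge0$ and
$$\phi_{I,x}=R(I,p_x,(1-x)Y+xY')\in[0,1].$$
Abbreviate $v(x)=\tilde V(p_x)$ and $\hat v(x)=\hat V(p_x)$.

**Step 1: partitioning the prices.** Let $H_x=3x+R(\mathbf 1,1,Y/2+xY')$. We claim that for $x\le x'\le1/2$ and all $I\in\mathcal I$,
$$|\phi_{I,x'}-\phi_{I,x}|\le H_{x'}-H_x.$$
Pass from $\phi_{I,x}$ to $\phi_{I,x'}$ in three moves.

- Raise the coefficient of $Y'$ to $x'$. By Lemma B.1(b), the value rises by at most the increment of the second term of $H$.
- Lower the coefficient of $Y$ to $1-x'$. Each demand keeps at least a fraction $1-2(x'-x)$, so the value falls by at most $2(x'-x)$.
- Change the price. The value moves by at most $x'-x$.

This proves the claim. The function $PH_x$ is continuous and increasing, with total increase at most $3m$. For any $h\in(0,1]$, we can therefore cut $[0,1/2]$ into at most $4m/h$ intervals $[x_k,x_{k+1}]$ on each of which it rises by at most $h$. Call these the *$h$-cells*. With $Z_k=\min\{1,H_{x_{k+1}}-H_{x_k}\}$,
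$$PZ_k\le h,\qquad|\phi_{I,x}-\phi_{I,x_k}|\le Z_k\quad\text{for all }I\in\mathcal I\text{ and all }x\text{ in cell }k.\tag{9}$$

**Step 2: one linearization per cell.** Take $h=M^{-5}$, so there are at most $M^6$ cells. Let $I^k$ attain $v(x_k)$. Formula (2) extends $I\mapsto\phi_{I,x_k}$ to a finite concave function on $\mathbb R^m$ whose supergradients lie in $[0,1]^m$. By first-order optimality and Fact 1, it has a random supergradient $\lambda^k$ at $I^k$ with $\langle P\lambda^k-\gamma,I-I^k\rangle\le0$ on $\mathcal I$.

Define $\ell_{I,k}=\phi_{I^k,x_k}+\langle\lambda^k,I-I^k\rangle$. For all $I\in\mathcal I$,
$$\phi_{I,x_k}\le\ell_{I,k}\le2,\qquad P\ell_{I,k}-\langle\gamma,I\rangle\le v(x_k).\tag{10}$$

The variables $\phi_{I^k,x_k}$, $Z_k$ and $\lambda^k_i$ lie in $[0,1]$, and there are at most $M^7$ of them. Let $s=2\sqrt{\Lambda/N}$. By Hoeffding's inequality, all their sample means are within $s$ of their expectations, except with probability $2M^7e^{-8\Lambda}\le\delta$. On this event,
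$$|(P_N-P)\ell_{I,k}|\le3s\qquad\text{for all }I,k.\tag{11}$$
Evaluating at $I^k$ gives $\hat v(x_k)\ge v(x_k)-s$, while (10) and (11) give $\hat v(x_k)\le v(x_k)+3s$. By (9), $|\hat v(x)-v(x)|\le4s+2h$ for every $x$. If $N\le M^{10}$, then $h\le N^{-1/2}$ and the lemma follows.

**Step 3: the remainders.** Assume now that $N>M^{10}$. Consider
$$\mathcal F=\{\ell_{I,k}-\phi_{I,x}:\ I\in\mathcal I,\ k\text{ a cell},\ x\text{ in cell }k\}.$$
Its members are bounded in absolute value by $2$.

For $\varepsilon\le1$, move $I$ to an $\ell_1$ $\varepsilon$-net of $\mathcal I$ with at most $(3/\varepsilon)^m$ points. Move $x$ to the left end of its $\varepsilon^2$-cell, and keep $k$ fixed. By (9), the function changes by at most $2\varepsilon+Z$, where $Z$ depends only on that cell and $PZ^2\le\varepsilon^2$. Hence
$$\mathcal N(6\varepsilon)\le M^6(3/\varepsilon)^m\cdot4m/\varepsilon^2.$$
It follows that $1+\log\mathcal N(\varepsilon)\le cm\log(M/\varepsilon)$ for $\varepsilon\le3$. So $J\le c\rho\sqrt{m\Lambda}$ whenever $h\le\rho\le3$.

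Fix such a $\rho$. By Fact 2 and Markov's inequality, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F:\,Pf^2<\rho^2}\sqrt N\,|(P_N-P)f|\le\frac c\delta\Big(\rho\sqrt{m\Lambda}+\frac{m\Lambda}{\sqrt N}\Big)\le c\,(\rho M^{3/2}+1).\tag{12}$$
Here we used $m/\delta\le M$, $\Lambda\le M$ and $\sqrt N>M^5$.

**Step 4: localization.** First use (12) with $\rho=3$, which covers all of $\mathcal F$. Together with (11), it gives $\sup_{I,x}|(P_N-P)\phi_{I,x}|\le c_1M^{-3}$ for an absolute constant $c_1$.

Let $x$ lie in cell $k$, and let $I$ attain either $v(x)$ or $\hat v(x)$. In both cases,
$$P\phi_{I,x}-\langle\gamma,I\rangle\ge v(x)-2c_1M^{-3}\ge v(x_k)-h-2c_1M^{-3}.$$
For $f=\ell_{I,k}-\phi_{I,x}$, (10) gives $Pf\le h+2c_1M^{-3}$. Moreover $f\ge-Z_k$, by (9) and (10). Therefore
$$Pf^2\le2P|f|\le2(Pf+2h)<c_2M^{-3}$$
for an absolute constant $c_2\ge1$.

Now use (12) with the deterministic radius $\rho=\min\{3,\sqrt{c_2}\,M^{-3/2}\}$. Combined with (11), it yields
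$$|(P_N-P)\phi_{I,x}|\le3s+c/\sqrt N$$
at both maximizers, for every $x$. The difference $\hat v(x)-v(x)$ lies between the values of $(P_N-P)\phi_{I,x}$ at these two maximizers. The three events used fail with total probability at most $3\delta$. ∎

### F.7 Proof of Lemma D.5

Let $\pi_t(I)=R(I,p_t,D_t(p_t))-\langle\gamma,I\rangle$. By (2),
$$\pi_t(I)-\pi_t(I_t)\le\langle\lambda_t-\gamma,I-I_t\rangle,\qquad\|\lambda_t-\gamma\|_\infty\le1.$$

Consider follow-the-regularized-leader with $1$-Lipschitz convex losses and a regularizer that is $\mu$-strongly convex in the same norm. Its regret over $L$ rounds is at most the range of the regularizer plus $L/\mu$ (Shalev-Shwartz, 2012, Theorem 2.11). The function $-\mathrm{Ent}$ is $1$-strongly convex in $\ell_1$ and has range at most $\log(m+1)$. So in each block, complete or not, rule (5) gives
$$\sum_t\big(\pi_t(I)-\pi_t(I_t)\big)\le2\sqrt{2N_\tau\log(m+1)}\qquad\text{for all }I\in\mathcal I.$$

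Apply this with a maximizer $I^*(p)$ of $\Pi(\cdot,p)$ at the block's price. The bounds sum to at most $c\sqrt{T\log(2m)}$. Finally, the variables
$$\big[V(p_t)-\Pi(I_t,p_t)\big]-\big[\pi_t(I^*(p_t))-\pi_t(I_t)\big]$$
are martingale differences bounded by $2$. Their sum has mean zero. By Azuma's inequality, it is at most $2\sqrt{2T\log(2/\epsilon)}$ with probability at least $1-\epsilon/2$. ∎

### F.8 Proof of Theorem 3.2

We use the hypercube method of Assouad (1983). Set
$$K=\max\{1,\min\{\lfloor n/2\rfloor,\lfloor\log_2m\rfloor\}\},\qquad\Delta=\min\{1/2,\sqrt{K/(8T)}\}.$$
Then $K\ge\frac13\min\{n,\log(2m)\}$. The instances are indexed by $w\in\{\pm1\}^K$, share the same costs, and have $b=0$. Unless stated otherwise, arcs cost $1$, inventory is free, and demand is zero.

**Case $m,n\ge2$.** Label $2K$ consumers by pairs $(k,s)\in[K]\times\{\pm1\}$, and $2^K$ suppliers by $v\in\{\pm1\}^K$. The arc from $v$ to $(k,v_k)$ costs $0$. In each period exactly one consumer demands one unit. It is $(k,s)$ with probability $(1+\Delta sw_k)/(2K)$. With $z=p\sum_vI_vv\in[-1,1]^K$,
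$$\Pi(I,p)=\frac p2\sum_vI_v+\frac\Delta{2K}\langle z,w\rangle,\qquad\max\Pi=\frac{1+\Delta}2.$$

**Case $\min\{m,n\}=1$.** Here $K=1$. Let $C_{11}=0$ and $\gamma_1=1/2$. Consumer 1 has Bernoulli demand with mean $(1+\Delta w)/2$. Then $\Pi\le I_1\Delta w/2$ and $\max\Pi=(\Delta w/2)_+$. Put $z=2I_1-1$.

In both cases, the regret of one period is at least
$$\frac\Delta{4K}\sum_{k=1}^K(1-z_kw_k).$$

Flipping $w_k$ changes the law of one observation by a Kullback–Leibler divergence of $\frac\Delta K\log\frac{1+\Delta}{1-\Delta}\le4\Delta^2/K$. By Pinsker's inequality, the two laws of the history are within total variation $\sqrt{2T\Delta^2/K}\le1/2$. For uniformly random $w$, this gives $\mathbb E[z_kw_k]\le1/2$ in every period.

The average regret is thus at least $T\Delta/8$. The theorem follows because $8\sqrt{24}<40$. ∎

### F.9 Proof of Corollary 3.3

Let $(I^*,p^*)$ be optimal. Let $I^\circ$ be the vector of row sums of an optimal shipment at $(I^*,p^*,\bar D)$. Then
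$$I^\circ\le I^*,\qquad\|I^\circ\|_1\le\|\bar D\|_1,\qquad R(I^\circ,p^*,\bar D)=R(I^*,p^*,\bar D).$$
For $0\le D\le\bar D$, Lemma B.1(b) with $v=\bar D-D$ gives
$$R(I^\circ,p^*,\bar D)-R(I^\circ,p^*,D)\le R(I^*,p^*,\bar D)-R(I^*,p^*,D).$$
Hence $R(I^\circ,p^*,D)\ge R(I^*,p^*,D)$. Since $\gamma\ge0$, the action $(I^\circ,p^*)$ is also optimal. Now apply Theorem 3.1 to the convex set $\{I\in\mathcal I:\|I\|_1\le\|\bar D\|_1\}$. ∎

The assumptions of Xu et al. (2025b) supply such a $\bar D$: their slopes are positive, and their intercepts and noise have known bounds.

## G Conclusion

Under a total inventory budget, joint pricing and allocation can be learned with regret $O(\sqrt{T\log(2m)})$ for any number of consumers. This is optimal when $m\le2^n$ and $T\ge\log(2m)$. In the lower-bound instances the slopes and an optimal price are known in advance. In that range, therefore, learning the price and all $n$ slopes increases the minimax regret by only a constant factor over learning the inventory alone.
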